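\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,tabularx}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\jac}{\mathrm{J}}
\newcommand{\pot}{\bar\varphi_\delta}
\newcommand{\Lpot}{L_{\bar\varphi,\delta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE \bf A Short Convergence Proof for Bilevel Zeroth-Order
Learning with Nonsmooth Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the finite-time convergence theorem of Jiang and
Bolognani for Bi-ZOL, a zeroth-order Frank--Wolfe method for bilevel
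problems with Lipschitz responses. Their proof passes through four lemmas
and imports estimates that rest on concentration of measure and on volumes
of spherical caps. We give a self-contained proof with one elementary
lemma. The variance of the two-point estimator is bounded by integrating
along a random half circle between the two query points, so neither a
concentration inequality nor a Poincar\'e inequality is needed. One
chain-rule estimate then gives the theorem. The assumptions and the range
of parameters are unchanged. The variance constant drops from
$16\sqrt{2\pi}$ to $\pi^2/2$, and the bound also holds for the gap that
the algorithm itself computes.
\end{abstract}

\section{Introduction}

An operator who sets prices or incentives can often observe how agents
react without knowing the problem that they solve. When the agents face
constraints, their reaction is typically Lipschitz but not differentiable.
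For this setting, Jiang and Bolognani \cite{JB} study Bilevel Zeroth-Order
Learning (Bi-ZOL), which combines exact upper-level derivatives, a
two-point estimate of the response Jacobian, and a Frank--Wolfe step.
Their main result \cite[Theorem~1]{JB} bounds the average expected
Frank--Wolfe gap after $T$ iterations. A single-sample version for load
curtailment appeared in \cite{JDB}. Fischer and Paccagnan \cite{FP}
analyze the same direction within an unconstrained gradient method.

A proof of this theorem has to overcome two difficulties. The first is the
dependence on the dimension $n$. Direct use of Lipschitz continuity gives
a variance of order $n^2$ and, for smoothing radius $\delta$, a curvature
of order $n/\delta$. The theorem needs $n$ and $\sqrt n/\delta$. The
second is that the mean search direction mixes the true response with the
smoothed one, so it need not be a gradient field.

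Two lines of work address the first difficulty. The one used in
\cite{JB,JDB} goes through Lin, Zheng, and Jordan
\cite[Proposition~2.2, Lemma~D.1]{LZJ}. There the variance bound follows
Shamir \cite{Shamir} and relies on concentration of measure on the sphere.
The curvature bound follows \cite{YNS,DBW} and relies on the volume of the
symmetric difference of two balls.

The second line replaces concentration by the Poincar\'e inequality on the
sphere; see, e.g., \cite{ACPT,WT}. This yields the second-moment bound
$2nL^2$ for $L$-Lipschitz functions, which is recorded in \cite{Dorn}
together with the curvature bound $\sqrt nL/\delta$. The deduction is
short, but the gain of a factor $n$ now sits inside the spectral gap of
the sphere, which is usually obtained from spherical harmonics or from
Bochner's formula.

For the second difficulty, \cite{JB,JDB,FP} show that an ancillary
function is smooth, bound the bias of the search direction separately, and
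apply the descent lemma. As in \cite{Reddi}, the proof in \cite{JB} then
compares the Frank--Wolfe maximizers for the estimated and the exact
direction.

We give a proof that needs only calculus and rotational symmetry. It
simplifies the known argument in three places:
\begin{itemize}
\item Both dimension factors come from the fact that a squared coordinate
of a uniform unit vector in $\R^d$ has mean $1/d$. For the variance, we
apply this fact to the velocity of a random half circle joining the two
query points.
\item We compare the ancillary gradient at any point of a step directly
with the mean direction at the start of the step. This single estimate
takes the place of the smoothness and bias lemmas.
\item We bound the computed gap, which dominates the true gap in
expectation. The second maximizer is then unnecessary, and the conclusion
is slightly stronger.
\end{itemize}

The underlying ideas have earlier sources. The half-circle argument adapts
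the rotation method of Maurey and Pisier for Gaussian measures
\cite{Pisier}; see \cite{BV} for extensions to other rotationally
invariant measures, including spherical ones. It suits the two-point
estimator because the query points are antipodal: every tangent direction
at one of them leads to the other. The sphere formula for the smoothed
gradient is classical \cite{NY,FKM}, and reading the curvature from such a
formula parallels the Gaussian argument of \cite{NS}. The comparison of
estimated and true gaps is also known; cf.\ \cite[Lemma~2.1]{GLV}. We take
the ancillary function and the scalarization of the response from
\cite{JB}. Our contribution is the short, complete proof that these ideas
give when combined.

Section~\ref{sec:problem} states the assumptions, and
Section~\ref{sec:geometry} states the smoothing lemma.
Section~\ref{sec:method} recalls the algorithm and presents the theorem.
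Section~\ref{sec:conclusions} concludes. The two appendices contain the
proofs.

\subsection{Notation and Preliminaries}

\subsubsection*{Notation}
Vectors carry the Euclidean norm and matrices the operator norm. We write
$\B_n$ and $\Sph^{n-1}$ for the closed unit ball and the unit sphere of
$\R^n$, and $\jac F$ for the Jacobian of $F$. The ball average of a scalar
or vector function $F$ is
\[
F_\delta(x)\coloneqq\E_{\xi\sim{\rm Unif}(\B_n)}[F(x+\delta\xi)].
\]

\subsubsection*{Uniform unit vectors}
If $v$ is uniform on the unit sphere of a $d$-dimensional subspace
$V\subseteq\R^n$, then
\begin{equation}
\label{eq:iso}
\E[\ip{a}{v}^2]\le\|a\|^2/d\qquad\text{for all }a\in\R^n.
\end{equation}
Indeed, choose an orthonormal basis of $V$ whose first vector is parallel
to the projection of $a$ onto $V$. The $d$ squared coordinates of $v$ have
the same law and sum to one, so each has mean $1/d$.

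\section{Problem Formulation}
\label{sec:problem}

Following \cite{JB}, consider
\[
\min_{x\in\X}\ \varphi(x,y(x)),\qquad
y(x)=\arg\min_{\eta\in\mathcal Y}f(x,\eta),
\]
where $x\in\R^n$ and $y(x)\in\R^m$. The lower level enters only through
queries of $y$. We use the assumptions of \cite{JB}.

\begin{assumption}[Response]
\label{ass:response}
The map $y$ is single-valued and locally Lipschitz on an open set
$\mathcal N$ containing $\X_{\bar\delta}\coloneqq\X+\bar\delta\B_n$, where
$\bar\delta>0$. It is $L_y$-Lipschitz on $\X_{\bar\delta}$.
\end{assumption}

\begin{assumption}[Feasible set]
\label{ass:feasible}
The set $\X\neq\emptyset$ is compact and convex, with diameter $D$.
\end{assumption}

A radius $\delta\in(0,\bar\delta]$ is fixed from now on.

\begin{assumption}[Upper level]
\label{ass:upper}
The function $\varphi$ is $C^1$ on $\R^n\times\R^m$. At all relevant
points, its partial gradients satisfy $\|\nabla_2\varphi\|\le M_y$ and,
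for $i=1,2$,
\[
\|\nabla_i\varphi(x,\eta)-\nabla_i\varphi(x',\eta')\|
\le L_{ix}\|x-x'\|+L_{iy}\|\eta-\eta'\|.
\]
\end{assumption}

As in the proof in \cite{JB}, the relevant points are $(x,y(x))$ and
$(x,y_\delta(x))$ with $x\in\X$.

\section{First-Order Geometry of the Smoothed Response}
\label{sec:geometry}

\subsection{Approximate Hypergradient and Stationarity Certificate}

Put $d_x(x)\coloneqq\nabla_1\varphi(x,y(x))$ and
$d_y(x)\coloneqq\nabla_2\varphi(x,y(x))$. The approximate hypergradient of
\cite{JB} and its Frank--Wolfe gap are
\begin{align*}
g_\delta(x)&\coloneqq d_x(x)+\jac y_\delta(x)^\top d_y(x),\\
\G_\delta(x)&\coloneqq\max_{z\in\X}\ip{g_\delta(x)}{x-z}.
\end{align*}
The second term of $g_\delta(x)$ is the gradient of the ball average of
the scalar function $\ip{d_y(x)}{y(\cdot)}$. It is therefore enough to
understand scalar smoothing.

\subsection{Smoothing Estimates via Rotational Symmetry}

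\begin{lemma}[Two-point differences]
\label{lem:sphere}
Let $h:\mathcal N\to\R$ be continuous, and $L$-Lipschitz on
$\X_{\bar\delta}$. Let $w\sim{\rm Unif}(\Sph^{n-1})$ and
\[
q(x,w)\coloneqq\frac{n}{2\delta}\bigl(h(x+\delta w)-h(x-\delta w)\bigr).
\]
Then $h_\delta$ is $C^1$ near $\X$, and for all $x,u\in\X$,
\begin{align}
\nabla h_\delta(x)&=\E[q(x,w)\,w],\label{eq:mean}\\
\|\nabla h_\delta(u)-\nabla h_\delta(x)\|
&\le\frac{\sqrt n\,L}{\delta}\|u-x\|,\label{eq:curv}\\
\E[q(x,w)^2]&\le\frac{\pi^2}{2}\,nL^2.\label{eq:second}
\end{align}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:sphere}.
\end{proof}

Applied to the components of $y$, the lemma shows that $y_\delta$ is $C^1$
near $\X$. Hence $g_\delta$ is well defined, and
$M_J\coloneqq\sup_{x\in\X}\|\jac y_\delta(x)\|$ is finite.

\section{Solution Method and Its Convergence}
\label{sec:method}

\subsection{Bi-ZOL algorithm}

Let $x_0\in\X$, $\gamma\in(0,1]$, and $B\in\mathbb N$. Iteration $k$ draws
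$w_{k,1},\dots,w_{k,B}\sim{\rm Unif}(\Sph^{n-1})$, independently of each
other and of the past. It queries $y(x_k)$ and
$y_{k,b}^\pm\coloneqq y(x_k\pm\delta w_{k,b})$, and sets
\begin{equation}
\label{eq:alg}
\begin{aligned}
\widehat g_k&=d_x(x_k)+\frac{n}{2\delta B}\sum_{b=1}^B
\ip{d_y(x_k)}{y_{k,b}^+-y_{k,b}^-}\,w_{k,b},\\
z_k&\in\arg\max_{z\in\X}\ip{\widehat g_k}{x_k-z},\\
x_{k+1}&=x_k+\gamma(z_k-x_k).
\end{aligned}
\end{equation}
This is \cite[Algorithm~1]{JB} with the Jacobian estimate multiplied out.
Ties are broken by any measurable rule, and the iterates stay in $\X$ by
convexity. The linear subproblem also returns the computed gap
\[
\widehat\G_k\coloneqq\ip{\widehat g_k}{x_k-z_k}.
\]

\subsection{Convergence analysis}

Define the ancillary function $\pot(x)\coloneqq\varphi(x,y_\delta(x))$,
which is $C^1$ near $\X$, and the constants
\begin{align*}
\Delta_\delta&\coloneqq\pot(x_0)-\min_{x\in\X}\pot(x),\\
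A_y&\coloneqq L_{1x}+L_{1y}L_y+M_J(L_{2x}+L_{2y}L_y),\\
\Lpot&\coloneqq A_y+\sqrt n\,M_yL_y/\delta,\\
C_{\rm bias}&\coloneqq(L_{1y}+M_JL_{2y})L_y,\qquad
\kappa_{\rm bias}\coloneqq DC_{\rm bias},\\
\sigma_\delta^2&\coloneqq\tfrac{\pi^2}{2}\,nM_y^2L_y^2.
\end{align*}

\begin{theorem}[Bi-ZOL convergence]
\label{thm:main}
Under Assumptions~\ref{ass:response}--\ref{ass:upper}, for all
$\delta\in(0,\bar\delta]$, $\gamma\in(0,1]$, and $B,T\in\mathbb N$, the
iterates \eqref{eq:alg} satisfy
\begin{multline}
\label{eq:main}
\frac1T\sum_{k=0}^{T-1}\E[\G_\delta(x_k)]
\le\frac1T\sum_{k=0}^{T-1}\E[\widehat\G_k]\\
\le\frac{\Delta_\delta}{\gamma T}+\frac{\Lpot D^2}{2}\gamma
+\kappa_{\rm bias}\delta+\frac{D\sigma_\delta}{\sqrt B}.
\end{multline}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}. The idea is that $\pot$ decreases along the
segment from $x_k$ to $z_k$ at rate $\widehat\G_k$, up to an error of at
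most $D\|\nabla\pot-\widehat g_k\|$.
\end{proof}

\begin{remark}[Comparison to the original statement]
Theorem~1 of \cite{JB} is the inequality between the outer terms of
\eqref{eq:main}, with two differences in the constants. First, its
$\sigma_\delta^2$ has the factor $16\sqrt{2\pi}>40$ in place of
$\pi^2/2<5$. Second, its $\Lpot$ is $A_y+c\sqrt nM_yL_y/\delta$, where $c$
is an unspecified numerical constant multiplying the right-hand side of
\eqref{eq:curv}. Every valid such constant satisfies $c\ge1$, because
$n=1$ and $h(x)=|x|$ give $h_\delta'(x)=x/\delta$ on $[-\delta,\delta]$.
Thus Theorem~\ref{thm:main} implies the original theorem in full. The
oracle complexity in \cite{JB}, which follows from it by a choice of
parameters, carries over unchanged.
\end{remark}

Table~\ref{tab:compare} compares the ingredients of the two proofs.

\begin{table}[htb]
\centering
\caption{Ingredients of the two proofs.}
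\label{tab:compare}
\begin{tabularx}{\columnwidth}{@{}l
>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
\toprule
\textbf{Step}&\textbf{\cite{JB}, using \cite{LZJ}}&\textbf{This paper}\\
\midrule
Mean&Divergence theorem&Divergence theorem\\
Variance&Concentration on the sphere&\eqref{eq:iso} along a half circle\\
Curvature&Volumes of spherical caps&\eqref{eq:iso} applied to
\eqref{eq:mean}\\
Descent&Smoothness lemma, bias lemma, descent lemma&Estimate
\eqref{eq:key}, integrated\\
Gap&Comparison of two maximizers&$\max\E\le\E\max$\\
\bottomrule
\end{tabularx}
\end{table}

\section{Conclusions}
\label{sec:conclusions}

We proved the Bi-ZOL convergence theorem from the divergence theorem, the
chain rule, the Cauchy--Schwarz inequality, and rotational symmetry. The
one step that previously relied on high-dimensional geometry, the linear
growth of the variance in $n$, reduces to an integral along a half circle.
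The resulting bound has explicit constants and also controls the gap
observed during a run.

\appendices

\section{Proof of Lemma~\ref{lem:sphere}}
\label{app:sphere}

\emph{Mean.} A sphere of radius $\delta$ has area $n/\delta$ times the
volume that it encloses. For smooth $h$, the divergence theorem and the
symmetry $w\mapsto-w$ therefore give
\[
\nabla h_\delta(x)=\frac n\delta\,\E[h(x+\delta w)\,w]=\E[q(x,w)\,w].
\]
For continuous $h$, approximate it uniformly by smooth functions on a
compact neighborhood of $\X_{\bar\delta}$. Their ball averages converge
uniformly near $\X$, and by the formula so do the gradients of these
averages. Hence $h_\delta$ is $C^1$ there and \eqref{eq:mean} holds.

\emph{Curvature.} We have $|q(u,w)-q(x,w)|\le nL\|u-x\|/\delta$. For every
unit vector $e$, \eqref{eq:mean} thus gives
\[
\ip{e}{\nabla h_\delta(u)-\nabla h_\delta(x)}
\le\frac{nL}{\delta}\|u-x\|\;\E|\ip{e}{w}|.
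\]
By \eqref{eq:iso}, $\E|\ip{e}{w}|\le1/\sqrt n$, which proves
\eqref{eq:curv}.

\emph{Second moment.} If $n=1$, then $|q|\le L$, so let $n\ge2$. We may
assume that $h$ is smooth with $\|\nabla h\|\le L$. Indeed, composing $h$
with the projection onto the convex set $\X_{\bar\delta}$ and mollifying
gives such functions, and they converge to $h$ uniformly on
$\X_{\bar\delta}$.

Let $w,v$ be the first two columns of a uniformly random orthogonal
matrix. Then $w$ is uniform on $\Sph^{n-1}$ and, given $w$, the vector $v$
is uniform on the unit sphere of $w^\perp$. For each $\theta$, the rotated
pair
\[
w_\theta\coloneqq w\cos\theta+v\sin\theta,\qquad
v_\theta\coloneqq-w\sin\theta+v\cos\theta
\]
has the same law as $(w,v)$, because right multiplication by a fixed
rotation preserves the law of the matrix. As $\theta$ runs from $0$ to
$\pi$, the point $w_\theta$ moves from $w$ to $-w$ with velocity
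$v_\theta$. Hence
\[
q(x,w)=-\frac n2\int_0^\pi
\ip{\nabla h(x+\delta w_\theta)}{v_\theta}\,d\theta .
\]
Apply the Cauchy--Schwarz inequality in $\theta$ and the equality of laws,
and then \eqref{eq:iso} conditionally on $w$:
\[
\E[q(x,w)^2]
\le\frac{\pi^2n^2}{4}\,\E[\ip{\nabla h(x+\delta w)}{v}^2]
\le\frac{\pi^2n^2L^2}{4(n-1)}.
\]
Since $n\le2(n-1)$, this proves \eqref{eq:second}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Fix $k$, write $x=x_k$ and $g=g_\delta(x)$, and let $\E_k$ denote
expectation given the history before iteration $k$. Apply
Lemma~\ref{lem:sphere} to $h=\ip{d_y(x)}{y(\cdot)}$ with $L=M_yL_y$. Then
$\nabla h_\delta(\cdot)=\jac y_\delta(\cdot)^\top d_y(x)$, and
$\widehat g_k$ is the average of $B$ conditionally independent copies of
$d_x(x)+q(x,w)w$. By \eqref{eq:mean} and \eqref{eq:second},
\begin{equation}
\label{eq:noise}
\E_k[\widehat g_k]=g,\qquad
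\E_k[\|\widehat g_k-g\|^2]\le\sigma_\delta^2/B.
\end{equation}
In particular,
\[
\G_\delta(x)=\max_{z\in\X}\E_k[\ip{\widehat g_k}{x-z}]
\le\E_k[\widehat\G_k],
\]
which gives the first inequality in \eqref{eq:main}.

For $u\in\X$, the chain rule gives
\begin{align*}
\nabla\pot(u)-g
={}&\bigl[\nabla_1\varphi(u,y_\delta(u))-d_x(x)\bigr]\\
&+\jac y_\delta(u)^\top\bigl[\nabla_2\varphi(u,y_\delta(u))-d_y(x)\bigr]\\
&+\bigl[\nabla h_\delta(u)-\nabla h_\delta(x)\bigr].
\end{align*}
Put $r=\|u-x\|$. Since $y_\delta(u)$ averages $y$ over points within
distance $r+\delta$ of $x$, we have
$\|y_\delta(u)-y(x)\|\le L_y(r+\delta)$. Assumption~\ref{ass:upper} bounds
the first two brackets and \eqref{eq:curv} bounds the third, so
\begin{align}
\|\nabla\pot(u)-g\|
&\le(L_{1x}+M_JL_{2x})\,r+C_{\rm bias}(r+\delta)\notag\\
&\qquad+\sqrt n\,M_yL_y\,r/\delta\notag\\
&=\Lpot\,r+C_{\rm bias}\delta.\label{eq:key}
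\end{align}

Take $u_t=x+t(z_k-x)\in\X$ for $0\le t\le\gamma$. Since $\|z_k-x\|\le D$,
estimate \eqref{eq:key} with $r\le tD$ yields
\begin{align*}
\widehat\G_k+\frac{d}{dt}\pot(u_t)
&=\ip{\nabla\pot(u_t)-\widehat g_k}{z_k-x}\\
&\le\Lpot D^2t+\kappa_{\rm bias}\delta+D\|\widehat g_k-g\|.
\end{align*}
Average over $t\in[0,\gamma]$ and take expectations, using
$\E\|\widehat g_k-g\|\le\sigma_\delta/\sqrt B$ from \eqref{eq:noise}:
\begin{multline*}
\E[\widehat\G_k]\le\frac{\E[\pot(x_k)-\pot(x_{k+1})]}{\gamma}\\
+\frac{\Lpot D^2}{2}\gamma+\kappa_{\rm bias}\delta
+\frac{D\sigma_\delta}{\sqrt B}.
\end{multline*}
Finally, average over $k=0,\dots,T-1$. The first term telescopes to at
most $\Delta_\delta/(\gamma T)$, which proves
\eqref{eq:main}.\hfill$\square$

\end{document}
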